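\documentclass[a4paper,UKenglish,cleveref,autoref,numberwithinsect]{lipics-v2021}
\usepackage{xspace}

\title{Identical Jobs with Machine Conflicts: A Dichotomy for Bipartite Graphs}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Identical Jobs with Machine Conflicts}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Scheduling algorithms}
\keywords{Scheduling, machine conflicts, bipartite graph, dichotomy, minimum cut}
\nolinenumbers
\hideLIPIcs

\newcommand{\Id}{\textsc{smc-Id}\xspace}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sA}{\mathsf{s}}
\newcommand{\tA}{\mathsf{t}}
\crefname{observation}{Observation}{Observations}

\begin{document}

\maketitle

\begin{abstract}
We consider makespan minimization for identical jobs on machines with a conflict graph. A job consists of a blocking time $a$, a processing time $p$ and a second blocking time $b$, all positive. Blocking times on adjacent machines must not overlap. Buchem, Kleist and Schmidt genannt Waldschmidt solved the unit case $a=p=b=1$ on bipartite graphs in polynomial time.

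We determine the complexity on bipartite graphs for all positive rational parameters. If $p<a+b$ or $p\geq\frac32(a+b)$, an optimal schedule can be computed in polynomial time, even when the parameters and the number of jobs are given in binary. For every fixed triple with $a+b\leq p<\frac32(a+b)$, the problem is strongly NP-hard. For example, it is tractable for $(1,1,1)$, hard for $(1,2,1)$, and tractable again for $(1,3,1)$.
\end{abstract}

\section{Introduction}

A machine often needs outside help only at the beginning and at the end of a job, for instance from a robot that loads and unloads it. Two machines that rely on the same helper can work side by side as long as these phases do not coincide. Buchem, Kleist and Schmidt genannt Waldschmidt~\cite{BKS} modelled this situation by a conflict graph on the machines. They showed that for identical jobs on general graphs with $m$ vertices, the makespan is NP-hard to approximate within $\mathcal O(m^{1-\varepsilon})$. Their main algorithmic result is that unit jobs can be scheduled optimally in polynomial time if the graph is bipartite.

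That algorithm is tailored to unit jobs: it combines schedules on stars according to a table of small makespans. In this work, we ask which other identical jobs can be scheduled efficiently on bipartite graphs. It turns out that the answer depends only on the ratio between the processing time and the total blocking time.

\subparagraph{The problem.}
An instance of \emph{scheduling with machine conflicts and identical jobs} (\Id) consists of a graph $G=(V,E)$ on $m$ machines, a number $n$ of jobs, and positive rational parameters $(a,p,b)$. Every job runs without interruption for its \emph{system time} $q=a+p+b$. If it starts at time $t\geq0$, its \emph{blocking intervals} are $(t,t+a)$ and $(t+a+p,t+q)$. A \emph{schedule} gives each job a machine and a starting time such that
\begin{itemize}
\item jobs on the same machine do not overlap, and
\item blocking intervals of jobs on adjacent machines are disjoint.
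\end{itemize}
The goal is to minimize the \emph{makespan}, the time at which the last job ends.

\subsection{Our Contribution and Organization}

We prove the following dichotomy for \Id on bipartite graphs.
\begin{itemize}
\item If $p<a+b$ or $p\geq\frac32(a+b)$, an optimal schedule can be computed in time polynomial in $m$, $\log n$ and the encoding length of $(a,p,b)$ (\cref{thm:short,thm:long}).
\item For every other fixed triple of positive rationals, the problem is strongly NP-hard (\cref{thm:hard}).
\end{itemize}
The first statement contains the theorem of~\cite{BKS} as the case $(1,1,1)$.

In \cref{sec:prelim}, we pass to the problem of completing as many jobs as possible by a deadline, and we collect some basic facts.

In \cref{sec:short}, we treat \emph{short processing times}, $p<a+b$. Whenever jobs on adjacent machines can overlap at all, the achievable numbers of jobs per machine are described exactly by two linear inequalities per edge and one per vertex (\cref{lem:loads}). We solve the resulting integer program with one minimum cut.

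In \cref{sec:long}, we treat \emph{long processing times}, $p\geq\frac32(a+b)$. Here the only obstacles are paths with one or three edges between fully loaded machines. This gives a formula for the optimum (\cref{lem:formula}), which again is evaluated by a minimum cut.

In \cref{sec:hard}, we prove hardness for the remaining \emph{medium processing times}. For $p>a+b$, the reduction uses that paths with five edges become obstacles as well. The boundary case $p=a+b$ needs a separate argument. It is hard even for a constant deadline, so it has no polynomial time approximation scheme unless $\mathrm P=\mathrm{NP}$ (\cref{cor:ptas}).

\subsection{Related Work}

\emph{Scheduling with machine conflicts} was introduced in~\cite{BKS}, which is the closest earlier work. Besides the unit case, its results cover bipartite graphs in two ways. If $\max\{a,b\}>p$, it is optimal to use only a maximum independent set~\cite[Theorem~2.3]{BKS}. Otherwise there is an approximation algorithm with ratio below~$2$~\cite[Theorem~3.6]{BKS}. We know of no earlier exact polynomial time algorithm on bipartite graphs for $\max\{a,b\}\leq p$ other than for $a=p=b$, and of no earlier hardness result for identical jobs on these graphs. From~\cite{BKS} we borrow the A- and B-patterns, the rounding of starting times, and the idea of copying the schedule of a machine to its twins.

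Complete conflict graphs correspond to \emph{scheduling with a common server}; see Hall, Potts and Sriskandarajah~\cite{HPS} and, for a server that both loads and unloads, Hasani and Werner~\cite{HW}. \emph{Conflict graphs on the jobs} lead to different problems, studied for example by Bodlaender, Jansen and Woeginger~\cite{BJW} and by Even et al.~\cite{EHKR}.

\emph{Integer programs with two variables per inequality} appear in \cref{sec:short}. Hochbaum and Naor~\cite{HN} solve monotone programs of this kind in pseudo-polynomial time by a minimum cut. We use their construction after restricting the variables to polynomially many values, which we find with Harvey's algorithm for planar integer hulls~\cite{Har}.

\emph{Length-bounded cuts} lie behind the threshold $\frac32$. Destroying all $s$-$t$-paths with at most $\ell$ edges by deleting few vertices is tractable for $\ell\leq4$~\cite{LNP} and NP-hard for $\ell\geq5$~\cite{Bai}. Our first reduction is inspired by the reduction of Baier et al.~\cite{Bai} from vertex cover. The periodic schedules that we use are circular colorings in the sense of Vince~\cite{Vin}.

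\section{Timetables and Loads}\label{sec:prelim}

By scaling and reversing time, we assume that $a,p,b$ are integers with $a\geq b$. We write
\[
c:=a+b,\qquad\text{so that}\qquad q=p+c\quad\text{and}\quad a<c\leq 2a .
\]
The graph $G$ is always bipartite, with sides $L$ and $R$. For $I\subseteq V$, the set $N(I)$ consists of the vertices with a neighbor in $I$. The length of a path is its number of edges.

\subparagraph{Timetables.}
Fix an integer \emph{deadline} $T=kq+r$ with $k\geq1$ and $0\leq r<q$. A \emph{timetable} is a set of starting times in $[0,T-q]$ with pairwise distances at least $q$. Two timetables are \emph{compatible} if every distance between an element of one and an element of the other lies in $[a,p]\cup[q,\infty)$. Here $[a,p]$ is empty if $p<a$.

\begin{observation}\label{obs:timetables}
The schedules of makespan at most $T$ are the assignments of timetables to machines in which adjacent machines receive compatible timetables.
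\end{observation}
\begin{proof}
Consider jobs starting at $t$ and $t+d$ with $d\geq0$. Their first blocking intervals meet if and only if $d<a$, and their second ones if and only if $d<b$. The first interval of the later job meets the second interval of the earlier job if and only if $p<d<q$. The remaining pair never meets.
\end{proof}

The interval $[c,p]$ is contained in $[a,p]$ and is invariant under $d\mapsto q-d$. This gives a supply of compatible timetables.

\begin{observation}\label{obs:periodic}
If $(\theta'-\theta)\bmod q\in[c,p]$, then every timetable contained in $\theta+q\Z$ is compatible with every timetable contained in $\theta'+q\Z$.
\end{observation}

\subparagraph{Loads.}
The \emph{load} $x_v$ of a machine $v$ is its number of jobs. We have $x_v\leq k$, and we call $v$ \emph{full} if $x_v=k$. Let $n^*(T)$ be the maximum total load of a schedule with deadline $T$.

Rounding all starting times down preserves every integral bound on their distances. Hence the optimal makespan is an integer, as observed in~\cite[Lemma~4.1]{BKS}. It is the least integer $T\leq nq$ with $n^*(T)\geq n$. By binary search, \emph{it therefore suffices to compute a schedule with $n^*(T)$ jobs for a given $T$}; excess jobs are dropped from the ends of the timetables. Our algorithms describe each timetable by at most two arithmetic progressions, so the output has polynomial size.

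\subparagraph{Predecessors.}
Let $u$ and $v$ be adjacent, and consider a job on $u$ starting at $t$. A \emph{predecessor} of this job on $v$ is a job on $v$ starting in $[t-p,t-c]$. Since $p-c<q$, a job has at most one predecessor on $v$, and distinct jobs on $u$ have distinct predecessors.

\begin{lemma}\label{lem:pred}
If $uv\in E$, then at most $(T-qx_v)/a$ jobs on $u$ have no predecessor on $v$.
\end{lemma}
\begin{proof}
Consider a job on $u$ starting at $t$. Suppose that $v$ has starting times $s\in(t-q,t)$ and $s'\in(t,t+q)$. Both are within distance $p$ of $t$, and so $t-s\geq q-(s'-t)\geq c$. Thus the job has a predecessor.

Machine $v$ has no starting time in $(t-a,t+a)$. So if there is no predecessor, then $v$ has no starting time in $(t-q,t+a)$ or none in $(t-a,t+q)$. Then $v$ is idle during the first $a$ or the last $a$ time units of the job. The jobs on $u$ are disjoint in time, and the idle time of $v$ in $[0,T]$ is $T-qx_v$.
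\end{proof}

\section{Short Processing Times}\label{sec:short}

In this section, we prove the following theorem, which includes unit jobs.

\begin{theorem}\label{thm:short}
\Id on bipartite graphs with $p<a+b$ can be solved in time polynomial in $m$, $\log n$ and the encoding length of $(a,p,b)$.
\end{theorem}

The case $p<a$ is due to~\cite{BKS}. Indeed, the jobs starting in one of the $k$ intervals $[iq,(i+1)q)$, $0\leq i<k$, then lie on distinct and pairwise non-adjacent machines. So it is optimal to make the machines of a maximum independent set full. For the rest of the section, let $a\leq p<c$.

\begin{lemma}\label{lem:loads}
A vector $x\in\Z_{\geq0}^V$ is the load vector of a schedule with deadline $T$ if and only if
\begin{equation}\label{eq:ip}
x_v\leq k\quad(v\in V),\qquad qx_u+ax_v\leq T\ \text{ and }\ ax_u+qx_v\leq T\quad(uv\in E).
\end{equation}
Given $x$, such a schedule can be computed in polynomial time.
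\end{lemma}
\begin{proof}
Since $p<c$, no job has a predecessor. So \cref{lem:pred} shows that \eqref{eq:ip} is necessary.

Conversely, let $x$ satisfy \eqref{eq:ip}. Divide the time axis into \emph{frames} $[i(q+a),(i+1)(q+a))$ for $i\geq0$. A machine \emph{uses} a frame by starting a job at the beginning of the frame if the machine is in $L$, and $a$ time units later if it is in $R$. This is the B-pattern of~\cite{BKS}, and it causes no conflict because $a\leq p$. Put
\[
y_v:=\min\bigl\{x_v,\lfloor (T-qx_v)/a\rfloor\bigr\}.
\]
Machine $v$ uses the first $y_v$ frames. From time $y_v(q+a)$ on, it runs its other jobs back to back. It finishes by time $qx_v+ay_v\leq T$.

Consider an edge $uv$ with $x_u\geq x_v$. By \eqref{eq:ip}, we have $y_u\geq x_v$ and $y_v=x_v$. So both machines use the first $x_v$ frames, and $v$ is idle afterwards. Hence they have no conflict.
\end{proof}

It remains to maximize $\sum_v x_v$ subject to \eqref{eq:ip}. The range of the variables may be exponential, so we first shrink it. Let $h:=\lfloor T/(q+a)\rfloor$ and
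\[
\Delta:=\{(\xi,\eta)\in\mathbb R^2:\ \xi\geq h+1,\ \eta\geq0,\ q\xi+a\eta\leq T\}.
\]
Let $\Lambda$ consist of $0$, $h$, and both coordinates of every vertex of $\operatorname{conv}(\Delta\cap\Z^2)$. The vertices of the convex hull of the integer points in a rational polygon can be listed in time polynomial in its encoding length~\cite{Har}. Thus $\Lambda$ can be computed in polynomial time. Since $(q+a)(h+1)>T$, every integer point of $\Delta$ has $\eta\leq h$, and so $\Lambda\subseteq\{0,\dots,k\}$.

\begin{lemma}\label{lem:values}
Some integer solution of \eqref{eq:ip} with maximum total load has all entries in $\Lambda$.
\end{lemma}
\begin{proof}
If $h=k$, take all entries equal to $h$. Otherwise, define $\varphi(h):=h$ and $\varphi(j):=\lfloor(T-qj)/a\rfloor$ for integers $h<j\leq k$. The function $\varphi$ is non-increasing, with values between $0$ and $h$. As $\varphi(j)\leq j$ and $a\leq q$, each pair $(j,\varphi(j))$ satisfies both edge inequalities.

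Let $h=j_0<\dots<j_\ell=k$ be the first coordinates of the vertices of the upper convex hull of the points $(j,\varphi(j))$. For $i\geq1$, the point $(j_i,\varphi(j_i))$ is also a vertex of $\operatorname{conv}(\Delta\cap\Z^2)$. Hence $j_i,\varphi(j_i)\in\Lambda$ for all $i$.

Choose one number $\theta\in(0,1)$ uniformly at random. For $j_i\leq j\leq j_{i+1}$, let $\pi(j):=j_{i+1}$ if $j>j_i+\theta(j_{i+1}-j_i)$, and let $\pi(j):=j_i$ otherwise. The map $\pi$ is non-decreasing, and
\[
\mathbb E[\pi(j)]=j,\qquad \mathbb E[\varphi(\pi(j))]\geq\varphi(j).
\]

Now let $x$ be an optimal solution. Call $v$ \emph{high} if $x_v>h$, and \emph{low} otherwise. No two high vertices are adjacent. For a low vertex $v$, let $\mu_v$ be the maximum of $h$ and the loads of the neighbors of $v$. Then $x_v\leq\varphi(\mu_v)$. Set $x'_v:=\pi(x_v)$ for high $v$ and $x'_v:=\varphi(\pi(\mu_v))$ for low $v$.

The vector $x'$ has entries in $\Lambda$, and it satisfies \eqref{eq:ip}. Indeed, low vertices receive at most $h$, and a low neighbor $v$ of a high vertex $u$ has $\mu_v\geq x_u$ and thus $x'_v\leq\varphi(x'_u)$. Finally, $\mathbb E[x'_v]\geq x_v$ for all $v$. So $x'$ is optimal for some $\theta$.
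\end{proof}

\begin{proof}[Proof of \cref{thm:short}]
Write $\Lambda=\{0=d_0<d_1<\dots<d_s\}$. Following~\cite{HN}, we create one node for each variable and value. The node $(v,i)$, for $v\in V$ and $1\leq i\leq s$, has weight $d_i-d_{i-1}$. We join $(u,i)$ and $(v,j)$ if $uv\in E$ and the pair $(d_i,d_j)$ violates an edge inequality. The resulting graph is bipartite. Hence an independent set of maximum weight can be found by a minimum cut.

A solution $x\in\Lambda^V$ of \eqref{eq:ip} gives the independent set $\{(v,i):d_i\leq x_v\}$ of weight $\sum_vx_v$. Conversely, given an independent set, let $x_v$ be the largest $d_i$ for which it contains $(v,i)$, or $0$ if there is none. This vector satisfies \eqref{eq:ip}, where pairs with a zero entry are feasible because $d_s\leq k$. Its total load is at least the weight of the set. \cref{lem:loads,lem:values} now yield a schedule with $n^*(T)$ jobs.
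\end{proof}

\section{Long Processing Times}\label{sec:long}

In this section, we assume $p\geq\frac32c$. Adjacent machines can now run in parallel without any idle time between their jobs.

\begin{theorem}\label{thm:long}
\Id on bipartite graphs with $p\geq\frac32(a+b)$ can be solved in time polynomial in $m$, $\log n$ and the encoding length of $(a,p,b)$.
\end{theorem}

If $r\geq c$, all machines can be full: those in $L$ start jobs at the times $iq$ and those in $R$ at the times $iq+c$, for $0\leq i<k$. If $r\geq ka$, the times $i(q+a)$ and $i(q+a)+a$ achieve the same. So we assume from now on that
\[
r<\min\{c,ka\}.
\]
We define
\[
e:=\begin{cases}
k-1&\text{if }p+r\geq2c,\\
\min\{1,k-1\}&\text{if }c+a\leq p+r<2c,\\
0&\text{if }p+r<c+a,
\end{cases}
\qquad\qquad \lambda:=k-1-e .
\]

\begin{lemma}\label{lem:obstacles}
In every schedule with deadline $T$, the set $I$ of full machines is independent. Moreover, $x_u+x_v\leq k-1+e$ for every edge $uv$ with $u,v\in N(I)$.
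\end{lemma}
\begin{proof}
Suppose that all jobs on two adjacent machines start in \emph{windows} $iq+[w,w+\omega]$, $i\in\Z$, of a common width $\omega<c$. Call $t-iq$ the \emph{offset} of a starting time $t$ in window $i$. A window contains at most one starting time of each machine. Call it \emph{double} if it contains two; their offsets then differ by at least $a$. Starting times in consecutive windows have distance at least $q-\omega>p$, and hence at least $q$. So every offset in the later window is at least every offset in the earlier one. It follows that
\begin{equation}\label{eq:runs}
\text{a run of consecutive non-empty windows has at most $\lfloor\omega/a\rfloor$ double windows.}
\end{equation}

A full machine starts one job in each window $iq+[0,r]$ with $0\leq i<k$. As $r<c$ and $r<ka$, statement \eqref{eq:runs} shows that $I$ is independent. This also proves the second claim if $e=k-1$. So let $k\geq2$ and $p+r<2c$. Then $r<c/2\leq a$.

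Let $u$ have a full neighbor with starting times $iq+o_i$, where $o_i\in[0,r]$. Consider a starting time $iq+\theta$ of $u$, with $0\leq\theta<q$ and $0\leq i<k$. We have $|\theta-o_i|<q$ and $o_i-\theta<a$, and so $\theta-o_i\in[a,p]$. Thus $r<\theta\leq p+r$, and the deadline forces $i\leq k-2$. The next job of the neighbor starts $q+o_{i+1}-\theta<q$ time units later. This distance is therefore at most $p$, which gives $\theta\geq c$.

Hence all jobs on $u$ and $v$ start in the $k-1$ windows $iq+[c,p+r]$ with $0\leq i\leq k-2$. Their width $\omega=p+r-c$ satisfies $\omega<c\leq2a$, and so $\lfloor\omega/a\rfloor=e\leq1$. If $z$ of these windows are empty, the others form at most $z+1$ runs. By \eqref{eq:runs}, we get $x_u+x_v\leq(k-1-z)+e(z+1)\leq k-1+e$.
\end{proof}

\subparagraph{Admissible pairs.}
A pair $(I,W)$ of vertex sets is \emph{admissible} if $I$ is independent and $W$ contains an endpoint of every edge of $G[N(I)]$. We show that the two restrictions in \cref{lem:obstacles} determine the optimum.

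\begin{lemma}\label{lem:formula}
We have
\[
n^*(T)=(k-1)m+\max\{|I|-\lambda|W|:\ (I,W)\text{ admissible}\}.
\]
A schedule with $n^*(T)$ jobs can be computed from a maximizing pair in polynomial time.
\end{lemma}
\begin{proof}
Take any schedule, and let $I$ be its set of full machines. Let $W$ be a minimum vertex cover of $G[N(I)]$. By K\H{o}nig's theorem, this graph has a matching of size $|W|$. By \cref{lem:obstacles}, the pair $(I,W)$ is admissible, and each matching edge carries at most $2(k-1)-\lambda$ jobs. Every machine outside $I$ has load at most $k-1$. This proves the upper bound.

For the lower bound, let $(I,W)$ be admissible. We may assume $W\subseteq N(I)$. Put $\sigma:=(2p+r)/3$. Then $\sigma\in[c,p]$, because $2p\geq3c$ and $r<p$. We partition $V$ into six classes and give each class an offset in $[0,q)$:
\[
\begin{array}{ll@{\qquad\quad}ll}
V_0=L\cap I,&\theta_0=0,&V_1=R\cap N(I),&\theta_1=c,\\
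V_2=L\setminus(I\cup N(I)),&\theta_2=(c+\sigma)\bmod q,&V_3=R\setminus(I\cup N(I)),&\theta_3=(c+2\sigma)\bmod q,\\
V_4=L\cap N(I),&\theta_4=p+r,&V_5=R\cap I,&\theta_5=r.
\end{array}
\]
A machine in $V_j$ starts jobs at the times $\theta_j+iq$ for $0\leq i\leq k-2$, and also for $i=k-1$ if it is in $I$. All these jobs end by $T$. Then each machine in $W\cap V_1$ keeps only its first $e$ jobs, and each machine in $W\cap V_4$ keeps only its last $e$ jobs. This leaves $(k-1)m+|I|-\lambda|W|$ jobs.

Every edge joins either two consecutive classes or $V_1$ and $V_4$. Since $c+3\sigma=q+p+r$, the differences $\theta_{j+1}-\theta_j$ modulo $q$ are $c,\sigma,\sigma,\sigma,c$. So edges of the first kind have no conflict by \cref{obs:periodic}.

Consider an edge between $V_1$ and $V_4$, and let $d:=\theta_4-\theta_1=p+r-c<p$. If $p+r\geq2c$, then $d\geq c$ and \cref{obs:periodic} applies again. If $e=0$, one endpoint has no job. In the remaining case, $e=1$ and $d\geq a$. Take starting times $\theta_1+iq$ and $\theta_4+jq$ of the two endpoints. One endpoint lies in $W$, so $i=0$ or $j=k-2$. Thus $j\geq i$, and the distance $d+(j-i)q$ lies in $[a,p]\cup[q,\infty)$.
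\end{proof}

\begin{proof}[Proof of \cref{thm:long}]
It remains to find a maximizing pair. We build a digraph with a source, a sink, and two nodes for each $v\in V$: a node $v'$ of weight $1$ and a node $v''$ of weight $\lambda$. The source has an arc to $u'$ for each $u\in L$, and the sink has an arc from $v'$ for each $v\in R$. For every edge $uv$ with $u\in L$ and $v\in R$, we add the arcs
\[
u'\to v',\qquad u'\to v'',\qquad v''\to u'',\qquad u''\to v'.
\]
The paths from the source to the sink correspond to the walks of length one or three from $L$ to $R$ in $G$. Hence the set $\{v':v\notin I\}\cup\{v'':v\in W\}$ meets all of them if and only if $(I,W)$ is admissible. Its weight is $m-|I|+\lambda|W|$. So a vertex cut of minimum weight, found by one maximum flow computation, gives a maximizing pair.
\end{proof}

\section{Medium Processing Times}\label{sec:hard}

In this section, we show that the two algorithms cover all tractable parameters, unless $\mathrm P=\mathrm{NP}$.

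\begin{theorem}\label{thm:hard}
For all fixed positive rationals $a,p,b$ with $a+b\leq p<\frac32(a+b)$, \Id on bipartite graphs is strongly NP-hard.
\end{theorem}

We reduce from \textsc{Independent Set}~\cite{GJ}: given a graph $F$ on the vertices $1,\dots,\nu$ and an integer $1\leq\kappa\leq\nu$, decide whether $F$ has an independent set of size $\kappa$. We write each edge of $F$ as $ij$ with $i<j$. The theorem follows from \cref{lem:hardopen,lem:hardboundary}.

\subparagraph{Weighted machines.}
Our reductions give each machine $v$ a polynomially bounded integer weight $w_v\geq1$. They ask for a schedule with deadline $T$ and \emph{weighted load} $\sum_vw_vx_v\geq n$. To remove the weights, replace $v$ by $w_v$ pairwise non-adjacent twins, and join all twins of adjacent machines. The graph stays bipartite. A weighted schedule can be copied to all twins. Conversely, choosing a most loaded twin of each machine turns a schedule with $n$ jobs into one of weighted load at least $n$. So the two questions are equivalent.

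\subsection{The case \texorpdfstring{$c<p<\frac32c$}{c < p < 3c/2}}

Let $D$ be the smallest odd integer with $D(p-c)\geq q$, and let $C:=\lceil q/a\rceil$. Since $p<\frac32c$, we have $5(p-c)<q$, and so $D\geq7$. We use a deadline $T=kq$ and call $k-x_v$ the \emph{deficit} of~$v$. Full machines start their jobs exactly at the multiples of $q$.

\begin{lemma}\label{lem:oddpath}
Let $v_0,\dots,v_{D-2}$ be a path whose two ends are full, and let $0<z<D-2$. Then $x_{v_z}\leq C\sum_{j\neq z}(k-x_{v_j})$.
\end{lemma}
\begin{proof}
From each job on $v_z$, follow predecessors along the path, once towards $v_0$ and once towards $v_{D-2}$. Distinct jobs have distinct predecessors. So by \cref{lem:pred}, the step onto $v_j$ fails for at most $C(k-x_{v_j})$ of the jobs on $v_z$. It suffices to show that some step fails for every job.

Suppose that both chains of a job reach the ends. Each step goes back in time by $q/2+\varepsilon$ for some $|\varepsilon|\leq(p-c)/2$. The chains have $z$ and $D-2-z$ steps. So the difference of their final starting times is an odd multiple of $q/2$, up to an error of at most $(D-2)(p-c)/2<q/2$. This is impossible, because both times are multiples of $q$.
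\end{proof}

In contrast, a path of length $D$ between full machines needs only small deficits. Let $\sigma:=(D-1)q/(2D)$. Then $\sigma\in[c,p]$ by the choice of $D$, and $D\sigma$ is a multiple of $q$. Define
\[
Q_0=Q_D:=\{0,q,\dots,(k-1)q\},\qquad Q_j:=(j\sigma\bmod q)+\{0,q,\dots,(k-2)q\}\quad(0<j<D).
\]
By \cref{obs:periodic}, the timetables $Q_j$ and $Q_{j+1}$ are compatible for all $j$.

\begin{lemma}\label{lem:hardopen}
\cref{thm:hard} holds if $p>c$.
\end{lemma}
\begin{proof}
Take two machines $\sA$ and $\tA$. For each vertex $i$ of $F$, add a \emph{vertex path} $\sA=v^i_0,v^i_1,\dots,v^i_D=\tA$ with new inner vertices. Its \emph{ports} are $X_i:=v^i_2$ and $Y_i:=v^i_{D-2}$, and its \emph{switch} is $v^i_3$. For each edge $ij$ of $F$, add an \emph{edge path} of length $D-2$ from $X_i$ to $Y_j$ with new inner vertices. The graph is bipartite because $D$ is odd. Let $m_0$ be its number of vertices. Machines other than $\sA$, $\tA$, ports and switches are \emph{plain}. Put
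\[
w_0:=24C\nu^2,\qquad k:=4w_0m_0,\qquad B:=(4\nu-\kappa)k+k/4 .
\]
Switches have weight $3$, plain machines have weight $w_0$, ports have weight $2k$, and $\sA,\tA$ have weight $4\nu k>B$. The \emph{cost} of a schedule is $\sum_vw_v(k-x_v)$. We set $n:=k\sum_vw_v-B$, so the question is whether some schedule has cost at most $B$. All numbers are polynomially bounded.

Suppose that $F$ has an independent set $I$ of size $\kappa$. For $i\notin I$, give $v^i_j$ the timetable $Q_j$. For $i\in I$, give the vertex path the timetables
\[
Q_0,\ Q_1,\ Q_0,\ \emptyset,\ Q_{D-1},\ Q_D,\ \dots,\ Q_{D-1},\ Q_D ,
\]
so that both ports are full. Since $I$ is independent, the timetables at the ends of an edge path have indices $(0,D-2)$, $(2,D)$ or $(2,D-2)$. Each of these pairs is joined by a walk in $\{0,\dots,D\}$ with $D-2$ steps of size one. We assign timetables along such a walk. The ports and the switch of $i$ together cost $3k$ if $i\in I$, and $4k+3$ otherwise. Each plain machine costs at most $w_0$. The total is at most $(4\nu-\kappa)k+w_0m_0=B$.

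Conversely, consider a schedule of cost at most $B$. Then $\sA$ and $\tA$ are full. The deficits of all plain machines and ports sum to some $\Gamma\leq B/w_0$, and so $C\Gamma\leq k/(6\nu)$. Let $I$ be the set of those $i$ for which both $X_i$ and $Y_i$ are full.

If both ends of an edge path were full, an inner vertex would have load at most $C\Gamma\leq k/6$ by \cref{lem:oddpath}. But its deficit is at most $\Gamma\leq k/6$. Hence $I$ is independent in $F$.

If $X_i$ is full, apply \cref{lem:oddpath} to $v^i_2,\dots,v^i_D$. If $Y_i$ is full, apply it to $v^i_0,\dots,v^i_{D-2}$. In both cases the switch of $i$ is an inner vertex, since $D\geq7$. It thus has load at most $k/(6\nu)$ and costs at least $3k-k/(2\nu)$. Every port that is not full costs at least $2k$. So the ports and the switch of $i$ together cost at least $3k-k/(2\nu)$ if $i\in I$, and at least $4k$ otherwise. Therefore $(4\nu-|I|)k-k/2\leq B$. This gives $|I|\geq\kappa-\frac34$, and so $|I|\geq\kappa$.
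\end{proof}

\subsection{The case \texorpdfstring{$p=c$}{p = c}}

Now $q=2c$, and the number $D$ does not exist. We use the constant deadline
\[
T:=6q+\delta,\qquad\text{where }\delta:=a-b .
\]
We first bound the number of jobs on an odd path between full machines. Then we show that schedules attaining the bound are rigid, and we build the reduction from such paths.

\subsubsection{Rounded timetables}

For $j\in\Z$, let $\rho$ map $[jc,jc+a)$ to $2j$ and $[jc+a,(j+1)c)$ to $2j+1$. The map $\rho$ is non-decreasing and satisfies $\rho(t+c)=\rho(t)+2$. Times at distance at least $a$ have different images, because $b\leq a$. So distances in $[a,c]$ become $1$ or $2$, and distances of at least $2c$ become at least~$4$. Starting times are at most $10c+\delta<10c+a$.

We call the image of a timetable under $\rho$ its \emph{trace}. We have shown:
\begin{itemize}
\item a trace is a subset of $\{0,\dots,20\}$ with pairwise distances at least $4$, and its size is the load;
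\item elements of the traces of two adjacent machines never have distance $0$ or $3$.
\end{itemize}
Let
\[
O:=\{0,4,8,12,16,20\}\qquad\text{and}\qquad M:=\{2,6,10,14,18\}.
\]
A full machine has trace $O$, and the traces of its neighbors are contained in $M$.

\subparagraph{Slots.}
Let $U$ be the union of the traces of two adjacent machines. Every even integer $\tau$ has a \emph{left slot} and a \emph{right slot}. We say that $U$
\begin{itemize}
\item \emph{occupies the left slot of $\tau$} if $\tau\in U$, or $\tau-1\in U$, or $\{\tau-4,\tau-3\}\subseteq U$;
\item \emph{occupies the right slot of $\tau$} if $\tau\in U$, or $\tau+1\in U$, or $\{\tau+3,\tau+4\}\subseteq U$.
\end{itemize}
Define $f(t):=2$ for $t\in\{4,8,12,16\}$, $f(t):=0$ for $t\in M$, and $f(t):=1$ for all other $t\in\{0,\dots,20\}$. Let $g:=2-f$. We extend both functions to sets by summation.

\begin{lemma}\label{lem:slots}
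Let $U$ be the union of the traces of two adjacent machines.
\begin{romanenumerate}
\item We have $f(U)\leq10$. In case of equality, $U$ occupies both slots of $4$, $8$, $12$ and $16$.
\item We have $g(U)\leq12$. In case of equality, $U$ occupies both slots of every $\tau\in M$, it contains $0$ or both of $1,2$, and it contains $20$ or both of $18,19$.
\end{romanenumerate}
\end{lemma}
\begin{proof}
No two elements of $U$ have distance $3$, and any four consecutive integers include at most two elements of $U$. Consequently,
\begin{equation}\label{eq:pair}
\text{if $\{t,t+1\}\subseteq U$, then $U$ has no further element in $[t-3,t+4]$.}
\end{equation}

Fix one of the two classes $4\Z$ and $2+4\Z$. For each $\tau$ in this class, we place tokens as follows.
\begin{itemize}
\item If $\tau\in U$, put one token in each slot of $\tau$.
\item If $\tau+1\in U$, put one token in the right slot of $\tau$ if $\tau\notin U$, and in the left slot of $\tau+4$ otherwise.
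\item If $\tau-1\in U$, put one token in the left slot of $\tau$ if $\tau\notin U$, and in the right slot of $\tau-4$ otherwise.
\end{itemize}
By \eqref{eq:pair}, no slot receives two tokens. The slots that receive one are exactly the occupied slots of the class.

For the class $4\Z$, there are $f(U)+|U\cap\{0,20\}|$ tokens. The left slot of $0$ is occupied if and only if $0\in U$, and the right slot of $20$ if and only if $20\in U$. Only the ten slots between these two can be occupied as well. This proves (i).

For the class $2+4\Z$, there are $g(U)-|U\cap\{0,20\}|$ tokens. Apart from the ten slots of the elements of $M$, only the right slot of $-2$ and the left slot of $22$ can be occupied. The former requires $\{1,2\}\subseteq U$, which excludes $0\in U$. The latter requires $\{18,19\}\subseteq U$, which excludes $20\in U$. This proves (ii).
\end{proof}

\subsubsection{Tight paths}

Consider a path of odd length $2h+1\geq3$ whose ends are full, and let $S_0,\dots,S_{2h+1}$ be the traces along it. Its \emph{surplus} is
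\[
\sum_{j=1}^{2h}|S_j|-(11h-6).
\]
We call the path \emph{tight} if its surplus is $1$. For $1\leq j\leq 2h-1$, we call $\{j,j+1\}$ a \emph{link}. A link is \emph{odd} or \emph{even} according to the parity of $j$.

\begin{lemma}\label{lem:tight}
The surplus is at most $1$. If the path is tight, there are indices $\alpha,\beta\in\{2,\dots,2h-1\}$ with $7\in S_\alpha$, $13\in S_\beta$ and $|\alpha-\beta|\leq1$ such that every link has the following properties.
\begin{romanenumerate}
\item The trace at its end farther from $\alpha$ contains $6$ if the link is odd, and $8$ if it is even. If the link avoids $\alpha$, this trace also contains $10$ or $4$, respectively.
\item The trace at its end farther from $\beta$ contains $14$ if the link is odd, and $12$ if it is even. If the link avoids $\beta$, this trace also contains $10$ or $16$, respectively.
\end{romanenumerate}
\end{lemma}
\begin{proof}
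Let $U_j:=S_j\cup S_{j+1}$ for $1\leq j\leq2h-1$, and call $U_j$ odd or even like its link. The odd unions cover $S_1,\dots,S_{2h}$, and the even unions cover $S_2,\dots,S_{2h-1}$. Since $S_1,S_{2h}\subseteq M$, we have $f(S_1)=f(S_{2h})=0$. So \cref{lem:slots} gives
\[
2\sum_{j=1}^{2h}|S_j|=\sum_{j\text{ odd}}g(U_j)+\sum_{j\text{ even}}f(U_j)\leq12h+10(h-1).
\]
This is the bound on the surplus.

Now let the path be tight, so that every union satisfies the equality conditions of \cref{lem:slots}. These conditions are invariant under the reflection $t\mapsto20-t$. An odd number that occurs in a trace lies in both an odd and an even union. Recall that no two elements of a union have distance $3$.

\emph{Step 1: the only odd numbers that can occur are $1,7,13,19$.}
An odd union contains $0$ or both of $1,2$, so it does not contain $3$. Hence $3$ does not occur, and by reflection neither does $17$. Suppose that an odd union contains $11$. It misses $14$, so the right slot of $14$ forces it to contain $15$. Then it misses $18$, and the left slot of $18$ is not occupied, a contradiction. Hence $11$ and $9$ do not occur. An even union containing $5$ would miss $8$ and leave the right slot of $8$ unoccupied. Hence $5$ and $15$ do not occur.

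From the left slot of $6$, both slots of $10$, and the right slots of $8$ and $4$, we now obtain:
\begin{equation}\label{eq:contents}
\begin{aligned}
&\text{every odd union contains $6$, and it contains $10$ or both of $7,13$;}\\
&\text{every even union contains $8$, and it contains $4$ or $7$.}
\end{aligned}
\end{equation}

\emph{Step 2: the numbers $7$ and $13$ occur.}
Suppose that $1$ does not occur. Then every odd union contains $0$. As $0\notin S_1$, we get in turn $0\in S_2$, $0\notin S_3$, $0\in S_4$, and finally $0\in S_{2h}\subseteq M$, a contradiction. So some even union contains $1$. It misses $4$, and by \eqref{eq:contents} it contains $7$. Let $7\in S_\alpha$. The odd union covering $S_\alpha$ misses $10$. So $13\in S_\beta$ for some $\beta$ with $|\alpha-\beta|\leq1$.

\emph{Step 3: propagation.}
The trace $S_\alpha$ contains neither $6$ nor $8$, and no trace contains both. By \eqref{eq:contents}, the unions contain $6$ and $8$ alternately. By induction on the distance from $\alpha$, the required number lies at the farther end of each link. This proves the first sentence of (i), and it shows that no trace other than $S_\alpha$ contains $7$.

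Take an odd link that avoids $\alpha$. Its union contains $10$ by \eqref{eq:contents}. The trace at its nearer end contains $8$, so $10$ lies at the farther end. Likewise, the union of an even link that avoids $\alpha$ contains $4$, while the trace at its nearer end contains $6$. This proves (i), and (ii) follows by reflection.
\end{proof}

\subsubsection{The reduction}

Take four \emph{anchors} $\sA,\sA',\tA',\tA$ with the edges $\sA\sA'$ and $\tA'\tA$. For each vertex $i$ of $F$, take two \emph{ports} $X_i$ and $Y_i$. We add a path $P_i$ for each vertex $i$ and a path $P_{ij}$ for each edge $ij$ of $F$. Their shape depends on whether the two blocking times are equal; every $\ast$ stands for a new machine.
\[
\begin{array}{c|l|l}
&\multicolumn{1}{c|}{P_i}&\multicolumn{1}{c}{P_{ij}}\\\hline
a=b&\sA,X_i,\ast,Y_i,\tA',\tA&\sA,X_i,\ast,\ast,\ast,Y_j,\tA',\tA\\
a>b&\sA,\sA',X_i,\ast,\ast,Y_i,\tA',\tA&\sA,\sA',X_i,\ast,\ast,\ast,\ast,\ast,\ast,Y_j,\tA',\tA
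\end{array}
\]
All these paths have odd length. The position of a machine has the same parity in all paths that contain it, so the graph is bipartite. We call a schedule \emph{anchored} if $\sA$ and $\tA$ have load $6$, and $\sA'$ and $\tA'$ have load $5$. Their traces are then $O$ and $M$, respectively.

\begin{lemma}\label{lem:complete}
Let $I$ be an independent set of $F$. There is an anchored schedule in which $P_i$ has surplus $0$ for $i\notin I$, and all other paths $P_i$ and $P_{ij}$ are tight.
\end{lemma}
\begin{proof}
First let $a=b$, and scale the parameters to $(1,2,1)$. Define
\[
O':=\{0,8,12,20\}\subseteq O,\qquad M':=\{2,6,14,18\}\subseteq M,\qquad Z:=\{1,7,13,19\}.
\]
The timetables $O$ and $M$ are compatible, and $Z$ is compatible with both $O'$ and $M'$. We give $O$ to $\sA,\tA$ and $M$ to $\sA',\tA'$. The machines from the first port to the second port of each path receive the following timetables.
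\[
\begin{array}{ll|l}
P_i&i\in I&M',Z,O'\\
P_i&i\notin I&M,\emptyset,O\\\hline
P_{ij}&i\in I,\ j\notin I&M',Z,O',M,O\\
P_{ij}&i\notin I,\ j\in I&M,O,M',Z,O'\\
P_{ij}&i,j\notin I&M,O',Z,M',O
\end{array}
\]
The rows agree on the ports. Including $\tA'$, the inner vertices carry $17$, $16$, $28$, $28$ and $28$ jobs, as required for $h=2$ and $h=3$.

Now let $a>b$. We use the eight timetables
\begin{align*}
Q_0&=\delta+\{0,2c,4c,6c,8c,10c\},&Q_7&=\{0,2c,4c,6c,8c,10c\},\\
Q_1&=\delta+\{c,3c,5c,7c,9c\},&Q_6&=\{c,3c,5c,7c,9c\},\\
Q_2&=\{a,\,4c+\delta,\,6c+\delta,\,8c+\delta,\,10c+\delta\},&Q_5&=\{0,\,2c,\,4c,\,6c,\,9c+a\},\\
Q_3&=\{0,\,3c+a,\,7c+\delta,\,9c+\delta\},&Q_4&=\{c,\,3c,\,6c+a,\,10c+\delta\}.
\end{align*}
Since $c+\delta=2a$, every distance between an element of $Q_j$ and an element of $Q_{j+1}$ is $a$, $c$, or at least $2c$. So consecutive timetables are compatible. The next table lists the indices of the timetables along each whole path.
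\[
\begin{array}{ll|l}
P_i&i\in I&0,1,2,3,4,5,6,7\\
P_i&i\notin I&0,1,0,1,\emptyset,7,6,7\\\hline
P_{ij}&i\in I,\ j\notin I&0,1,2,3,4,5,6,7,6,7,6,7\\
P_{ij}&i\notin I,\ j\in I&0,1,0,1,0,1,2,3,4,5,6,7\\
P_{ij}&i,j\notin I&0,1,0,1,2,3,4,5,6,7,6,7
\end{array}
\]
The rows agree on the anchors and the ports. The inner vertices carry $28$, $27$, $50$, $50$ and $50$ jobs, as required for $h=3$ and $h=5$.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $ij$ be an edge of $F$. In an anchored schedule, the paths $P_i$, $P_j$ and $P_{ij}$ are not all tight.
\end{lemma}
\begin{proof}
Suppose that they are. We apply \cref{lem:tight} to each of them, and we identify machines with their traces.

\emph{Case $a=b$.}
On $P_i$ and $P_j$, we have $S_4=M$, so $7\notin S_3$ and $\alpha=2$. Thus the ports of these paths contain neither $4$ nor $10$. Now consider $P_{ij}$. If $\alpha\neq2$, the link $\{1,2\}$ gives $10\in S_1=X_i$. If $\alpha=2$, the link $\{4,5\}$ gives $4\in S_5=Y_j$. Both are contradictions.

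\emph{Case $a>b$.}
Consider $P_i$ or $P_j$. Here $S_1=S_6=M$, so $\alpha,\beta\in\{3,4\}$. We claim that $\alpha\neq\beta$. Otherwise, we may reverse the path if necessary and assume $\alpha=\beta=3$. Then
\[
8,12\in S_2,\qquad 7,13\in S_3,\qquad 6,14\in S_4,\qquad 8,12\in S_5,\qquad 10\in S_6.
\]
For $\tau\in S_\ell$, let $t_\ell(\tau)$ be the original starting time with image $\tau$. In the increasing sequence
\[
t_4(6),\ t_3(7),\ t_2(8),\ t_2(12),\ t_3(13),\ t_4(14),
\]
the steps are at least $a,a,2c,a,a$. In the sequence
\[
t_4(6),\ t_5(8),\ t_6(10),\ t_5(12),\ t_4(14),
\]
every step is at most $c$. Indeed, a larger distance between adjacent machines is at least $2c$, and then the images differ by at least $4$. The two sequences have the same ends, so $4a+2c\leq4c$. This means $a\leq b$, which proves the claim.

Hence each port of $P_i$ and $P_j$ is adjacent to a machine containing $7$ or $13$. So none of these ports contains both $4$ and $16$. Now consider $P_{ij}$. As $|\alpha-\beta|\leq1$, the two indices are both at least $4$ or both at most $7$. In the first case, the link $\{2,3\}$ gives $4,16\in S_2=X_i$. In the second case, the link $\{8,9\}$ gives $4,16\in S_9=Y_j$. Both are contradictions.
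\end{proof}

\begin{lemma}\label{lem:hardboundary}
Let $(a,p,b)$ be fixed with $p=c$. On bipartite graphs, it is strongly NP-hard to decide whether the optimal makespan is at most $6q+a-b$.
\end{lemma}
\begin{proof}
The weight of a non-anchor is the number of paths $P_i$ and $P_{ij}$ that contain it. Let $K$ be one plus six times the sum of these weights. We give weight $2K$ to $\sA,\tA$ and weight $K$ to $\sA',\tA'$.

A neighbor of a full machine has load at most $5$. So the anchors contribute $34K$ to the weighted load of an anchored schedule, and at most $33K$ to that of any other schedule. The other machines contribute less than $K$. By the choice of their weights, the weighted load of an anchored schedule is $n_0$ plus the sum of the surpluses of all $P_i$ and $P_{ij}$, where
\[
n_0:=34K+\sum_{P}(11h_P-6-5\iota_P)\geq34K .
\]
Here $P$ ranges over these paths, $2h_P+1\geq5$ is the length of $P$, and $\iota_P\leq2$ is the number of anchors among its inner vertices. We set $n:=n_0+|E(F)|+\kappa$. All numbers are polynomially bounded.

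If $F$ has an independent set of size $\kappa$, then \cref{lem:complete} gives a schedule of weighted load $n$. Conversely, a schedule of weighted load at least $n$ is anchored. Let $I$ be the set of those $i$ for which $P_i$ is tight. By \cref{lem:tight,lem:sound}, the surpluses sum to at most $|I|+|E(F)|-|E(F[I])|$. Hence $|I|-|E(F[I])|\geq\kappa$. Deleting one endpoint of each edge of $F[I]$ leaves an independent set of size at least $\kappa$.
\end{proof}

This completes the proof of \cref{thm:hard}. In \cref{lem:hardboundary}, the deadline is a constant and the optimal makespan is an integer. So we also obtain a gap.

\begin{corollary}\label{cor:ptas}
Unless $\mathrm P=\mathrm{NP}$, \Id on bipartite graphs has no polynomial time approximation scheme for any fixed positive rational parameters with $p=a+b$. For the parameters $(1,2,1)$, it is NP-hard to approximate within any factor below $\frac{25}{24}$.
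\end{corollary}

\section{Conclusion}

We have classified the scheduling of identical jobs with positive parameters on bipartite conflict graphs. The problem is NP-hard if $p/(a+b)$ lies in $[1,\frac32)$, and it is solvable in polynomial time otherwise.

In the hard range, a small additive error is easy to achieve. Distribute the jobs evenly, run them back to back, and delay one side of the bipartition by $a+b$. By \cref{obs:periodic} this is a schedule, and it exceeds the lower bound $\lceil n/m\rceil q$ by at most $a+b$. We leave open the best approximation ratio in this range, as well as the complexity on trees and on planar bipartite graphs. It would also be interesting to find descriptions of the load vectors, like the one in \cref{lem:loads}, for graph classes that contain odd cycles.

\begin{thebibliography}{99}

\bibitem{Bai}
G.~Baier, T.~Erlebach, A.~Hall, E.~K\"ohler, P.~Kolman, O.~Pangr\'ac, H.~Schilling, and M.~Skutella.
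Length-bounded cuts and flows.
\emph{ACM Transactions on Algorithms}, 7(1), 2010.

\bibitem{BJW}
H.~L. Bodlaender, K.~Jansen, and G.~J. Woeginger.
Scheduling with incompatible jobs.
\emph{Discrete Applied Mathematics}, 55(3):219--232, 1994.

\bibitem{BKS}
M.~Buchem, L.~Kleist, and D.~Schmidt genannt Waldschmidt.
Scheduling with machine conflicts.
arXiv:2102.08231, 2021. Conference version in \emph{Approximation and Online Algorithms (WAOA)}, 2022. Statement numbers refer to the arXiv version.

\bibitem{EHKR}
G.~Even, M.~M. Halld\'orsson, L.~Kaplan, and D.~Ron.
Scheduling with conflicts: online and offline algorithms.
\emph{Journal of Scheduling}, 12(2):199--224, 2009.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
Freeman, 1979.

\bibitem{HPS}
N.~G. Hall, C.~N. Potts, and C.~Sriskandarajah.
Parallel machine scheduling with a common server.
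\emph{Discrete Applied Mathematics}, 102(3):223--243, 2000.

\bibitem{Har}
W.~Harvey.
Computing two-dimensional integer hulls.
\emph{SIAM Journal on Computing}, 28(6):2285--2299, 1999.

\bibitem{HW}
K.~Hasani and F.~Werner.
Minimizing the makespan approximately on two identical parallel machines with a loading--unloading server.
arXiv:2608.18837, 2026.

\bibitem{HN}
D.~S. Hochbaum and J.~Naor.
Simple and fast algorithms for linear and integer programs with two variables per inequality.
\emph{SIAM Journal on Computing}, 23(6):1179--1192, 1994.

\bibitem{LNP}
L.~Lov\'asz, V.~Neumann-Lara, and M.~Plummer.
Mengerian theorems for paths of bounded length.
\emph{Periodica Mathematica Hungarica}, 9(4):269--276, 1978.

\bibitem{Vin}
A.~Vince.
Star chromatic number.
\emph{Journal of Graph Theory}, 12(4):551--559, 1988.

\end{thebibliography}

\end{document}
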